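\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\keff}{\kappa_{\mathrm{eff}}}

\title{A Short Proof of Linear Separability under Node-Adaptive Filtering\\ for Graph Anomaly Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node-adaptive filtering for graph anomaly detection is supported by a theorem of \citet{APF}: in their Anomalous Stochastic Block Model, a low-pass filter on homophilic nodes and a high-pass filter on heterophilic nodes make the two classes linearly separable.
We give a short, self-contained proof with two ingredients:
(1) one identity for the neighborhood means of all nodes, and
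(2) one Chernoff bound that treats edges, degree parameters and features together.
It uses no degree concentration and no earlier separability theorem, and it gives failure probability $23/n$ under weaker density and feature-distance requirements.
We also correct the formulation of the result.
For the filters used in the original argument, the claim is false in general.
It holds once the features are centered, and it holds without centering when the class means are not nearly collinear with the origin.
In both cases the graph signal needs a lower bound, which the original argument takes for granted and which we show cannot be omitted.
\end{abstract}

\section{Introduction}

Graph anomaly detection (GAD) asks for the few abnormal nodes of an attributed graph.
Some nodes link mostly to their own class and others mostly to the opposite class, so one graph filter rarely suits them all.
\citet{APF} model this situation by the Anomalous Stochastic Block Model (ASBM).
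Their Theorem~1 asserts that if each node is filtered according to its own pattern, then one hyperplane classifies all nodes with probability $1-o_d(1)$.

Their argument, which also appears in \citet{SAGAD}, follows \citet{BFJ}.
It estimates the degrees, the Gaussian fluctuations and the class proportions in each neighborhood.
It then enumerates four means, adds a prior-dependent bias, and invokes the separability theorem of \citet{BFJ}.
One step fails.
The high-pass filter is taken to be the negative of the low-pass filter.
Negation puts the two heterophilic means in the right order, but it also carries them to the other side of the origin, where they need not share a threshold with the homophilic means.
This raises a question:
\emph{What does node-adaptive separability require, and how directly can it be proved?}

\textbf{Present Work.}
We measure all features from their population mean.
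From this point, the displacement of each neighborhood mean has the sign of the node's class times the sign of its pattern, and the filter cancels the second factor.
Thus no bias is needed.
Next, an average exceeds a threshold exactly when the sum of the excesses is positive.
Thus the random degree drops out, and one exponential moment bounds the error probability of a node.

The statement of \citet{APF} leaves the filters unspecified.
We prove it for their two filters preceded by centering, for every pair of class means that satisfies their distance condition (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
The same proof handles uncentered features under a geometric condition.
Their argument treats the graph signal as bounded away from zero; we make this an explicit hypothesis and allow the signal to decay.
Proposition~\ref{prop:counter} shows that the claim becomes false if either amendment is simply dropped.
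The complete proof of the theorem, in Appendix~\ref{app:proof}, takes about a page.

\section{Preliminary}

This section fixes notation. Related works are discussed in Appendix~\ref{app:related}.

\paragraph{Graph Anomaly Detection.}
The nodes $1,\dots,n$ are divided into a nonempty abnormal class $\mathcal C_a$ and a nonempty normal class $\mathcal C_n$.
We set $y_i=1$ on $\mathcal C_a$ and $y_i=-1$ on $\mathcal C_n$.
The features $\bm x_i\in\mathbb R^d$ are the rows of $\bm X$, and $\bar{\bm x}$ is their average.
Filtered features $\hat{\bm x}_i$ are \emph{linearly separable} if there are $\bm w,b$ with $y_i(\langle\bm w,\hat{\bm x}_i\rangle+b)>0$ for all $i$.

\paragraph{Graph Spectral Filtering.}
Let $\bm A$ be the adjacency matrix, $\bm D$ the diagonal matrix of its row sums, and $\bm S=\bm D^{-1}\bm A$.
A node without neighbors keeps its own feature, so $\bm S\bm 1=\bm 1$.
\citet{APF} use $\bm S$ as the low-pass filter and $-\bm S$ as the high-pass filter.
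With $\bm J=\bm 1\bm 1^\top/n$, the \emph{centered} filters are $\pm(\bm S-\bm J)$, since
\[
(\bm S-\bm J)\bm X=\bm S(\bm X-\bm 1\bar{\bm x}^\top).
\]
They annihilate constant signals and agree with $\pm\bm S$ modulo constant signals, so only the trivial eigenvalue changes.
Subtracting $\bm J$ is the correction studied by \citet{WBF}.

\paragraph{Exponential Moments.}
A variable $G\sim\mathcal N(0,\tau^2)$ satisfies $\E e^{tG}=e^{t^2\tau^2/2}$ and $\mathbb P(|G|\ge\varepsilon)\le 2e^{-\varepsilon^2/(2\tau^2)}$.
Hoeffding's lemma \citep{Hoeffding} states that a mean-zero variable $Z$ with values in an interval of length $\ell$ satisfies $\E e^{tZ}\le e^{t^2\ell^2/8}$ for all real $t$.
The main proof uses only these facts, Markov's inequality and a union bound.

\section{Methodology}

We first recall the model and its assumptions, and then state the results.

\subsection{Anomalous Stochastic Block Model}

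\begin{definition}[ASBM, after \citealp{APF}]\label{def:asbm}
Fix classes of sizes $n_a=\pi_an$ and $n_n=\pi_nn$, and a partition of the nodes into a homophilic set $\mathcal H_o$ and a heterophilic set $\mathcal H_e$.
Given rates $p_1>q_1$ and $p_2<q_2$, put
\[
\beta_{ij}=\begin{cases}p_h&\text{if }y_i=y_j,\\ q_h&\text{if }y_i\ne y_j,\end{cases}
\qquad\text{where $h=1$ for $i\in\mathcal H_o$ and $h=2$ for $i\in\mathcal H_e$.}
\]
The degree parameters $\theta_i\in[\theta_{\min},\theta_{\max}]$ are independent and positive with mean one, and $\theta_{\max}^2\beta_{ij}\le1$.
Given $\bm\theta$, the entries $A_{ij}$ with $i\ne j$ are independent Bernoulli variables with means $\theta_i\theta_j\beta_{ij}$.
The entries $A_{ii}\in\{0,1\}$ may follow any self-loop convention.
The features are independent of each other and of $(\bm\theta,\bm A)$, with law $\mathcal N(\bm\mu,\bm I/d)$ on $\mathcal C_a$ and $\mathcal N(\bm\nu,\bm I/d)$ on $\mathcal C_n$, where $\|\bm\mu\|,\|\bm\nu\|\le1$.
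\end{definition}

The case labels in the original display of the edge probabilities are misprinted.
We follow the accompanying text and the block matrices of \citet{SAGAD}.
We also spell out the independence of the $\theta_i$, over which the original degree estimate averages.

Write $\beta_i^a$ and $\beta_i^n$ for the values of $\beta_{ij}$ on $j\in\mathcal C_a$ and $j\in\mathcal C_n$, and define
\begin{equation}
\bm m=\pi_a\bm\mu+\pi_n\bm\nu,\qquad
\kappa_i=\pi_a\beta_i^a+\pi_n\beta_i^n,\qquad
\gamma_i=\frac{\pi_a\pi_n|\beta_i^a-\beta_i^n|}{\kappa_i}.
\end{equation}
Let $\keff$ be the least of the four possible values of $\kappa_i$.
We call $\gamma=\min_i\gamma_i$ the \emph{graph signal}. It satisfies
\begin{equation}\label{eq:gamma}
\pi_a\pi_n\min_{h}\frac{|p_h-q_h|}{p_h+q_h}\le\gamma\le1.
\end{equation}
\citet{APF} work under the following assumptions as $d\to\infty$:
\begin{enumerate}
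\item[(A1)] $\omega(d\log d)\le n\le\mathrm{poly}(d)$;
\item[(A2)] $p_1,q_1,p_2,q_2=\omega(\log^2n/n)$;
\item[(A3)] $\theta_{\max}/\theta_{\min}=O(1)$;
\item[(A4)] $\pi_a\ll\pi_n$;
\item[(A5)] $\|\bm\mu-\bm\nu\|\ge C\log n/\sqrt{dn\keff}$.
\end{enumerate}
They take the constant $C$ large; any $C>0$ will do here.

\subsection{Theoretical Insights}

\begin{theorem}\label{thm:main}
Draw a graph from the ASBM and consider either of two settings.
\begin{enumerate}
\item[(i)] \emph{Centered.} Apply $\bm S-\bm J$ on $\mathcal H_o$ and $-(\bm S-\bm J)$ on $\mathcal H_e$, and let $\bm\delta=\bm\mu-\bm\nu$.
\item[(ii)] \emph{Uncentered.} Apply $\bm S$ on $\mathcal H_o$ and $-\bm S$ on $\mathcal H_e$, and let $\bm\delta$ be the component of $\bm\mu-\bm\nu$ orthogonal to $\bm m$.
\end{enumerate}
If
\begin{equation}\label{eq:cond}
\theta_{\min}\,n\keff\,\gamma^2\min\{1,d\|\bm\delta\|^2\}\ge40\log n,
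\end{equation}
then $\bm w^*=\bm\delta/\|\bm\delta\|$ and $b^*=0$ classify all nodes correctly with probability at least $1-23/n$.
\end{theorem}

\begin{corollary}\label{cor:main}
Assume (A1)--(A5) and $\gamma^2\log n\to\infty$.
Then the centered filters make all nodes linearly separable with probability $1-o_d(1)$.
So do the uncentered filters if $\bm m=\bm 0$, or if the angle between $\bm\mu-\bm\nu$ and the line $\mathbb R\bm m$ is bounded away from zero.
\end{corollary}

Both proofs are in Appendix~\ref{app:proof}.
Corollary~\ref{cor:main} is Theorem~1 of \citet{APF} with the filters and hypotheses made precise.
By \eqref{eq:gamma}, the condition on $\gamma$ holds for every fixed $\pi_a$, however small, as long as $|p_h-q_h|/(p_h+q_h)=\Omega(1)$.
The latter is part of Assumption~2 of \citet{BFJ}, whose theorem the original argument invokes.
For $\gamma,\theta_{\min}=\Omega(1)$, condition \eqref{eq:cond} improves $\log^2n$ to $\log n$ in (A2) and $\log n$ to $\sqrt{\log n}$ in (A5).
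It needs no upper bound on $n$.

Adding $\bar{\bm x}$ to every filtered feature preserves separability.
Hence setting (i) also covers the unmodified low-pass filter $\bm S$ paired with $2\bm J-\bm S$, which reflects neighborhood averages about $\bar{\bm x}$.
The next result explains why the two amendments are needed.

\begin{proposition}\label{prop:counter}
In each of the following cases there are parameters satisfying (A1)--(A5) for which the filtered features are linearly separable with probability only $o_d(1)$.
\begin{enumerate}
\item[(a)] The filters are uncentered and $\gamma=\Omega(1)$.
\item[(b)] Either pair of filters is used, the ratios $p_h/q_h$ are fixed, and $\pi_a\to0$.
\item[(c)] Either pair of filters is used, $\pi_a=\Omega(1)$, and $p_h/q_h\to1$.
\end{enumerate}
\end{proposition}

The examples are in Appendix~\ref{app:discussion}. The proof of Theorem~\ref{thm:main} does not use them.

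\section{Conclusion}

Separability in the ASBM follows from one identity and one exponential moment.
The identity shows that heterophilic neighborhood averages should be reflected about the mean feature.
The exponential moment controls degree heterogeneity, neighborhood composition and feature noise at once.

\appendix

\section{Related Works}\label{app:related}

\subsection{Separability after Graph Convolution}

\citet{BFJ} prove separability after one convolution in the balanced contextual stochastic block model \citep{CSBM}.
We borrow their projection onto the difference of the class means.
\citet{LMM} add degree correction and already obtain a $\sqrt{\log n}$ distance threshold, for balanced classes with one pattern.
Both proofs first control degrees and neighborhood proportions, and then the Gaussian noise.
\citet{Han} state a separability theorem for two patterns without degree parameters, and use negation as the high-pass filter.
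\citet{APF,SAGAD} add degree parameters and class imbalance.
The model, the claim and the formula for the neighborhood means studied here are theirs.
Lemma~\ref{lem:chernoff} replaces the separate concentration steps in this line of work.

\subsection{Centering and Exact Recovery}

Centering is part of PairNorm \citep{PairNorm}.
\citet{WBF} and \citet{Chen} analyze convolutions with the principal eigenvector removed, in balanced models with one pattern.
They address repeated convolution by spectral methods, whereas we use centering to align two patterns.
A Chernoff bound for one node followed by a union bound is standard in exact community recovery \citep{ABH}.
\citet{BTB} bound the exponential moment of a score with both edge and feature terms, and \citet{GJ} use exponential moments of random sums.
We claim no novelty for these tools.
Our contribution is to apply them to the neighborhood sum with its denominator cleared, together with identity \eqref{eq:mean} and the counterexamples.

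\section{Limitations}

As in \citet{APF}, the sets $\mathcal H_o$ and $\mathcal H_e$ are given, and the theorem concerns the existence of a separator.
It says nothing about learning the patterns.
Condition \eqref{eq:cond} is sufficient, and we do not claim that it is a sharp threshold.

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Put $s_i=1$ on $\mathcal H_o$ and $s_i=-1$ on $\mathcal H_e$, and let $\bm z_i$ be the $i$th row of $\bm S\bm X$.
The filtered feature of node $i$ is $s_i(\bm z_i-\bar{\bm x})$ in setting (i) and $s_i\bm z_i$ in setting (ii).

\paragraph{One identity for the means.}
Let $\bm c_i=(\pi_a\beta_i^a\bm\mu+\pi_n\beta_i^n\bm\nu)/\kappa_i$.
In this convex combination, the coefficient of $\bm\mu$ equals $\pi_a+\pi_a\pi_n(\beta_i^a-\beta_i^n)/\kappa_i$.
Since $p_1>q_1$ and $p_2<q_2$, the sign of $\beta_i^a-\beta_i^n$ is $s_iy_i$. Hence
\begin{equation}\label{eq:mean}
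\bm c_i=\bm m+s_iy_i\,\gamma_i\,(\bm\mu-\bm\nu).
\end{equation}

\paragraph{One bound for the fluctuations.}

\begin{lemma}\label{lem:chernoff}
Fix a node $i$ and a unit vector $\bm u$.
Let $\sigma^2=\frac14\langle\bm u,\bm\mu-\bm\nu\rangle^2+\frac1d$ and $0<\varepsilon\le\sigma$.
Except with probability at most $\exp\bigl(3-\theta_{\min}n\kappa_i\varepsilon^2/(4\sigma^2)\bigr)$, node $i$ has a neighbor and $\langle\bm u,\bm z_i-\bm c_i\rangle>-\varepsilon$.
\end{lemma}

\begin{proof}
Let $\xi_j=\langle\bm u,\bm x_j-\bm c_i\rangle+\varepsilon$.
Both conclusions hold if $T=\sum_jA_{ij}\xi_j$ is positive.
Put $t=\varepsilon/\sigma^2$ and $M_j=\E e^{-t\xi_j}$.

Draw an independent index $K$ with $\mathbb P(K=j)=\beta_{ij}/(n\kappa_i)$, so that $\E\bm x_K=\bm c_i$.
Then $\xi_K-\varepsilon$ is the sum of a mean-zero variable with two values $|\langle\bm u,\bm\mu-\bm\nu\rangle|$ apart and an independent $\mathcal N(0,1/d)$ variable.
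Hoeffding's lemma, with $e^{-x}\le1-x/2$ on $[0,1]$, gives
\begin{equation}\label{eq:mgf}
\sum_j\frac{\beta_{ij}}{n\kappa_i}M_j=\E e^{-t\xi_K}
\le e^{-t\varepsilon+t^2\sigma^2/2}
=e^{-\varepsilon^2/(2\sigma^2)}
\le1-\frac{\varepsilon^2}{4\sigma^2}.
\end{equation}
For the possible self-loop, $|\langle\bm u,\E\bm x_i-\bm c_i\rangle|\le2\sigma$ gives $M_i\le e^{2t\sigma-t\varepsilon+t^2\sigma^2/2}\le e^2$.
Now apply Markov's inequality to $e^{-tT}$.
Integrate out the features, then the edges, and then the independent mean-one variables $\theta_j$ with $j\ne i$:
\[
\mathbb P(T\le0)\le\E\prod_jM_j^{A_{ij}}
\le e^2\,\E\prod_{j\ne i}\bigl(1+\theta_i\beta_{ij}(M_j-1)\bigr)
\le e^3\,\E\exp\Bigl(\theta_i\sum_j\beta_{ij}(M_j-1)\Bigr).
\]
The last step uses $1+x\le e^x$ and restores the term $j=i$, which is at least $-1$.
By \eqref{eq:mgf}, the final exponent is at most $-\theta_{\min}n\kappa_i\varepsilon^2/(4\sigma^2)$.
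\end{proof}

\paragraph{Linear separator and margin.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In both settings $\Delta:=\|\bm\delta\|=\langle\bm w^*,\bm\mu-\bm\nu\rangle$.
Apply Lemma~\ref{lem:chernoff} to each node with $\bm u=s_iy_i\bm w^*$ and $\varepsilon=\gamma\Delta/2\le\sigma$. Since
\[
\frac{\varepsilon^2}{4\sigma^2}=\frac{\gamma^2\Delta^2}{4\Delta^2+16/d}\ge\frac{\gamma^2}{20}\min\{1,d\Delta^2\},
\]
condition \eqref{eq:cond} bounds each failure probability by $e^3/n^2$.
So with probability at least $1-e^3/n$, identity \eqref{eq:mean} gives
\begin{equation}\label{eq:margin}
y_i\bigl\langle\bm w^*,s_i(\bm z_i-\bm m)\bigr\rangle>\gamma_i\Delta-\varepsilon\ge\varepsilon
\qquad\text{for all }i.
\end{equation}
In setting (ii), $\langle\bm w^*,\bm m\rangle=0$ and we are done.
In setting (i), $\langle\bm w^*,\bar{\bm x}-\bm m\rangle\sim\mathcal N(0,1/(nd))$.
By \eqref{eq:cond} and $\theta_{\min}\keff\le1$, its absolute value reaches $\varepsilon$ with probability at most $2e^{-nd\gamma^2\Delta^2/8}\le2n^{-5}$.
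Otherwise, replacing $\bm m$ by $\bar{\bm x}$ keeps the left side of \eqref{eq:margin} positive.
Finally, $e^3+2<23$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
In each case $\|\bm\delta\|=\Omega(\|\bm\mu-\bm\nu\|)$, so (A2) and (A5) give $n\keff\min\{1,d\|\bm\delta\|^2\}=\Omega(\log^2n)$.
Since $\theta_{\max}\ge1$, (A3) gives $\theta_{\min}=\Omega(1)$.
As $\gamma^2\log n\to\infty$, condition \eqref{eq:cond} holds for large $d$, and $23/n=o_d(1)$ by (A1).
\end{proof}

\section{Discussion on Theoretical Assumptions and Applicability}\label{app:discussion}

\textbf{Other Readings of the Model.}
Lemma~\ref{lem:chernoff} involves only one row of $\bm A$.
Theorem~\ref{thm:main} therefore allows any dependence between rows, including symmetry whenever the edge probabilities permit it.
It also holds for deterministic $\theta_j$ that average to one in each class: replace $\beta_{ij}$ by $\theta_j\beta_{ij}$ in the proof of the lemma.

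\textbf{Other Separators for Uncentered Features.}
Suppose that $\theta_{\min}n\keff\ge8\log n$, and that a deterministic unit vector $\bm w$ and bias $b$ satisfy
\[
y_i\bigl(\langle\bm w,s_i\bm c_i\rangle+b\bigr)\ge\varepsilon:=
\sqrt{\frac{\bigl(2\langle\bm w,\bm\mu-\bm\nu\rangle^2+8/d\bigr)\log n}{\theta_{\min}n\keff}}
\qquad\text{for all }i.
\]
Lemma~\ref{lem:chernoff} with $\bm u=s_iy_i\bm w$ shows that $(\bm w,b)$ separates the points $s_i\bm z_i$ with probability at least $1-e^3/n$.
This includes collinear class means, and it covers the classifier of \citet{APF} whenever that classifier separates the four means with this margin.

\textbf{Necessity of the Amendments.}
We use the theorem of \citet{Wendel}: $N$ independent uniform points on the unit sphere of $\mathbb R^k$ lie in a common hemisphere with probability $2^{1-N}\sum_{l<k}\binom{N-1}{l}$.
For $N=3d$ and $k\le d$, this binomial tail is $o_d(1)$.
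Consequently, $3d$ independent spherical Gaussians in $\mathbb R^k$ with a common center and arbitrary positive variances contain that center in their convex hull with probability $1-o_d(1)$.

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Take $n=d^3$, $\theta_i\equiv1$ and $\bm\mu=-\bm\nu=\bm e_1$, and draw self-loops by the same rule as other edges.
Give each of the four class--pattern groups at least $3d$ nodes, and mark $3d$ nodes in each.
In (a) and (b), let $p_1=q_2=2r$ and $q_1=p_2=r$, where $r=\log^3n/n$.
In these two cases, some pair of marked nodes shares a neighbor with probability $O(d^2nr^2)=o(1)$, and some marked node has no neighbor with probability at most $12de^{-nr}=o(1)$.
Given any $\bm A$ outside these events, the vectors $\bm z_i$ of the marked nodes are independent spherical Gaussians.

(a) Fix any $\rho\in(0,1/3)$ and let $n_a=\lfloor\rho n\rfloor$, so $\gamma=\Omega(1)$ by \eqref{eq:gamma}.
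Put $\alpha=\frac{1-3\rho}{1+\rho}$ and $\alpha'=\frac{2-3\rho}{2-\rho}$, so that $0<\alpha<\alpha'$.
Up to $o(1)$, the first coordinate of $s_i\bm c_i$ is
\[
\begin{array}{c|cccc}
\text{group}&\mathcal C_n\cap\mathcal H_o&\mathcal C_a\cap\mathcal H_o&\mathcal C_n\cap\mathcal H_e&\mathcal C_a\cap\mathcal H_e\\ \hline
\text{value}&-\alpha'&-\alpha&\alpha&\alpha'
\end{array}
\]
Apply Lemma~\ref{lem:chernoff} with $\bm u=\pm\bm e_1$ and $\varepsilon=(\log n)^{-1/2}$.
With probability $1-o(1)$, the first coordinate of every $s_i\bm z_i$ is within $o(1)$ of the value for its group.
By Wendel's theorem in the other $d-1$ coordinates, the convex hull of each group meets the first axis with probability $1-o(1)$, necessarily within $o(1)$ of that value.
A separating affine function would then take the signs $-,+,-,+$ in this order along a line, which is impossible.

(b) Let $n_a=6d$.
With probability $1-O(d^2r)=1-o(1)$, no marked node has an abnormal neighbor.
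Given such an $\bm A$, every marked $\bm z_i$ has mean $\bm\nu$.
By Wendel's theorem, with probability $1-o(1)$ the convex hulls of the $\bm z_i$ over the two homophilic groups both contain $\bm\nu$.
Centering translates both hulls by the same vector, so they intersect in either setting.

(c) Take $n_a$ as in (a), $p_1=q_2=1$ and $q_1=p_2=1-n^{-3}$.
With probability at least $1-1/n$, every entry of $\bm A$ is one.
All homophilic nodes then have the same filtered feature in either setting.

All three examples satisfy (A1)--(A5), since $\rho$ may be arbitrarily small, all rates are at least $\log^3n/n$ for large $d$, and $\|\bm\mu-\bm\nu\|=2$.
\end{proof}

\end{document}
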